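# The Sharp Disturbance Tolerance of Bellman Regression in Output-Feedback Stabilizing Policy Iteration for Single-Loop Plants with One Unstable Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback stabilizing policy iteration evaluates a policy by solving scalar Bellman equations along one trajectory of an unstable plant. This note determines the worst-case disturbance that one evaluation–improvement step can tolerate. The plant is single-input single-output of order $n$, has one pole $\rho>1$ and otherwise uniformly stable poles, and is at most exponentially ill-conditioned. For every open-loop input bounded by one, and all but a prescribed fraction of the admissible scale factors, we construct a disturbance of size $\rho^{-n^2+O(n)}$ under which the Bellman equations hold exactly, for any record length, at a wrong matrix with a destabilizing gain. For inputs whose excitation of the unstable mode is at least $e^{-O(n)}$, size $\rho^{-2n^2+O(n)}$ suffices. Pulse experiments designed from the plant's poles attain both exponents. On an explicit family, linear regression tolerates disturbances of order $n^{-3/2}$. For noise-free data, a zero initial gain and a generic periodic input, we also show that waiting $k_0$ steps leaves an evaluation error of exact order $|\rho\nu|^{k_0}$, where $\nu$ is the filter's dominant pole, assumed real and simple.

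## I. Introduction

Policy iteration for linear quadratic control [2] can be run without a model by regressing a quadratic Q-function on measured data [3]. Its need for a stabilizing initial gain can be removed by scaling the dynamics down and restoring them gradually [4]–[6]. Li and Dong [1] combine this stabilizing policy iteration (SPI) with the input-output filter of [7], and obtain an output-feedback method driven by a single data record.

That record is collected before any stabilizing controller is known, so it grows exponentially. It is also inexact, since it contains a state reconstruction error. The analysis in [1] treats a sufficiently small error as harmless. We ask how small it must be, and whether a better solver or experiment could relax the requirement. Growth alone does not answer the question, because large samples can be downweighted and often have an excellent signal-to-noise ratio.

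The closest earlier separation is due to Tu and Recht [8]. On stable closed loops, temporal-difference evaluation can need more samples than a model-based estimate, by a factor of the state dimension. Error amplification and impossibility results for general offline evaluation appear in [9], [10], and bounds exponential in $n$ for all learners on hard linear plants appear in [11]. Noise bias in quadratic regressors is discussed in [12], and the noise tolerance of short state-feedback experiments in [13]. The methods in [14], [15] replace scalar Bellman regression by matrix equations, while [16] removes the filter transient by adding states. To our knowledge, the dependence of the regression's disturbance tolerance on the plant order has not been determined.

For the plants described in the abstract, the contributions are as follows.

(1). We construct a disturbance of size $\rho^{-n^2+O(n)}$, or $\rho^{-2n^2+O(n)}$ for inputs that excite the unstable mode normally, which makes the regression consistent with a wrong answer. For most scale factors, that answer gives a destabilizing gain. The residual is zero, so reweighting, robust losses, instruments and longer records cannot help.

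(2). We give experiments that attain both exponents. In the second case the solver is the ordinary least squares of [1]. The loss is specific to Bellman regression, since it occurs on plants that linear regression stabilizes with polynomial tolerance.

(3). In the noise-free setting of [1], with zero initial gain, a generic periodic input and a simple real dominant filter pole $\nu$, waiting removes the reconstruction error from the estimate if and only if $|\rho\nu|<1$.

*Notations:* $\mathsf q$ is the forward shift, and $\mathbf v_j(\lambda)=(1,\lambda,\dots,\lambda^{j-1})^\top$. Norms are Euclidean or spectral unless marked. Norms of a polynomial are those of its coefficient vector. We put $N=n(2n+1)$. The relation $X\lesssim Y$ means $X\le\Gamma^nY$, where $\Gamma$ depends only on the constants $\rho,\mu,\kappa,\bar\gamma,\delta$ introduced below. Thus **factors exponential in $n$ are suppressed**. The relation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

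## II. Problem and Preliminaries

### A. Problem Formulation

Consider a minimal single-input single-output plant $(A,B,C)$ of order $n\ge2$, with transfer function $b/a$ and $a$ monic. Let $M_r$ be the companion matrix of a monic Schur polynomial $f$ of degree $n$, and let $e_n$ be the last unit vector of $\mathbb R^n$. The filter of [1] is

$$r^u_{k+1}=M_rr^u_k+e_nu_k,\qquad r^y_{k+1}=M_rr^y_k+e_ny_k,\qquad r^u_0=r^y_0=0. \tag{1}$$

Write $r=(r^u,r^y)$ and $z=(r,u)\in\mathbb R^{2n+1}$. Let the row vector $H$ list the $n$ coefficients of $b$, the $n$ coefficients of $f-a$, and a zero. The measured output is

$$y_k=Hz_k+\varepsilon_k. \tag{2}$$

A noise-free plant started at rest has $\varepsilon=0$. Let $L$ be such that $A-LC$ has characteristic polynomial $f$. A nonzero initial state gives $\varepsilon_k=C(A-LC)^kx_0$ [1, Lemma 2]. A general disturbance $\varepsilon$ describes the plant $x_{k+1}=Ax_k+Bu_k+L\varepsilon_k$, $y_k=Cx_k+\varepsilon_k$, started at rest.

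Fix a gain $K$, a scale factor $\gamma$ and a weight $W=\operatorname{diag}(\bar Q_c,R)$. Let $J_K(r,u)=(r,-Kr)$. Policy evaluation seeks a symmetric matrix $\Theta$ with

$$z_k^\top\Theta z_k-\gamma^2(J_Kz_{k+1})^\top\Theta(J_Kz_{k+1})=y_k^2+z_k^\top Wz_k,\qquad k\ge k_0, \tag{3}$$

where $k_0\geq1$. Policy improvement returns $K^+=\Theta_{ur}/\Theta_{uu}$. These are the equations of [1], with the output weight normalized to one and $\gamma$ equal to the cumulative scale. The unknowns of [1] are recovered through the affine bijection

$$\bar P=[I,\,-K^\top]\,\Theta\,[I,\,-K^\top]^\top,\qquad \gamma^2Y_1=\Theta_{ru},\qquad R+\gamma^2Y_2=\Theta_{uu}.$$

A *solver* selects finitely many of the equations (3) and returns an estimate $\hat\Theta$. We require only that it return their solution whenever they have exactly one. This covers least squares, total least squares, robust losses and nonsingular instrumental-variable methods, even with data-dependent weights.

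The step *fails* if the selected equations have several solutions, if $\hat\Theta_{uu}=0$, or if the returned gain gives a closed-loop pole of modulus at least $1/\gamma$. Otherwise it *succeeds*. Success means that the scaled system remains stable, which is the invariant on which SPI rests.

**Problem 1.** *Over all solvers and all open-loop inputs with $|u_k|\le1$, how large can $\sigma$ be if the step must succeed, at every admissible scale, whenever $\sup_k|\varepsilon_k|\le\sigma$?*

Define the square matrix $S$ by

$$\mathbf z(\lambda):=\big(a(\lambda)\mathbf v_n(\lambda),\ b(\lambda)\mathbf v_n(\lambda),\ a(\lambda)f(\lambda)\big)=S\,\mathbf v_{2n+1}(\lambda). \tag{4}$$

It is the Sylvester matrix of $(a,b)$ bordered by one row and column, and it is invertible by minimality. The last unit vector $e\in\mathbb R^{2n+1}$ satisfies $Se=e$. Under $u=-Kr$, the closed-loop poles are the zeros of $f$ and of the monic polynomial $\chi_K(\lambda)=(K,1)\mathbf z(\lambda)$ of degree $2n$.

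Fix constants $\rho>1$, $0<\mu<1$, $\kappa\geq1$ and $0<\bar\gamma\le1$.

**Assumption 1.** We have $af=(\lambda-\rho)p$, where all zeros of $p$ have modulus at most $\mu$. Moreover, $\|S\|,\|S^{-1}\|\le\kappa^n$.

**Assumption 2.** The zeros of $\chi_K$ have modulus at most $\mu/\bar\gamma$, and $0<\gamma\le\bar\gamma$. Also $\bar Q_c\succeq0$, $R\ge\kappa^{-n}$ and $\|W\|\le\kappa^n$.

Assumption 2 says that $K$ stabilizes the scaled plant with a margin. For $K=0$, its first condition is $\bar\gamma\rho\le\mu$. The excitation of the unstable mode is measured by

$$U=\sum_{k\ge0}u_k\rho^{-k}.$$

### B. Preliminaries on the Filtered System

Define $F_f(r^u,r^y,u)=(M_rr^u+e_nu,\ M_rr^y,\ 0)$, $G=(0,e_n,0)$ and $F=F_f+GH$. Put $F_K=J_KF$ and $G_K=J_KG$. Then

$$z_{k+1}=Fz_k+G\varepsilon_k+eu_{k+1},\qquad z_0=eu_0. \tag{5}$$

Since $M_r\mathbf v_n=\lambda\mathbf v_n-fe_n$ and $H\mathbf z=bf$,

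$$F_K\mathbf z(\lambda)=\lambda\big(\mathbf z(\lambda)-\chi_K(\lambda)e\big). \tag{6}$$

Thus $S^{-1}F_KS$ is the companion matrix of $\lambda\chi_K$. In particular, $F=F_0$ and $v=\mathbf z(\rho)$ satisfy $Fv=\rho v$.

**Lemma 1.** *Under Assumptions 1–2:*

*(i) $\|H\|,\|K\|\lesssim1$ and $\|F_K^t\|\lesssim(\mu^{2/3}/\bar\gamma)^t$ for all $t\geq0$.*

*(ii) $F^t=\rho^tvw^\top+E_t$ with $\sum_t\|E_t\|\lesssim1$. Each of $\|v\|$, $\|w\|$, $|Hv|$, $|w^\top e|$ and $|w^\top G|$ is $\asymp1$.*

*(iii) If $\sup_j|u_j|\le1$ and $|\varepsilon_j|\le1$ for $j<k$, then*

$$z_k=\alpha_k\rho^kv+\zeta_k,\qquad \|\zeta_k\|\lesssim1,\qquad \alpha_k=Uw^\top e+w^\top G\sum_{j<k}\rho^{-1-j}\varepsilon_j. \tag{7}$$

*Proof.* A monic polynomial of degree $O(n)$ with bounded zeros has norm $\lesssim1$. With Assumption 1, this bounds $H$ and $K$.

For bounded $\lambda$, the last row of $\lambda I-S^{-1}F_KS$ has norm $\lesssim1$, and its other rows have norm at most $1+|\lambda|$. Hadamard's inequality gives $\|\operatorname{adj}(\lambda I-F_K)\|\lesssim1$. The same holds for $F$ and $M_r$. Cauchy's formula on $|\lambda|=\mu^{2/3}/\bar\gamma$ proves (i).

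For $F$, take the residue $vw^\top$ at $\rho$, and integrate over $|\lambda|=(1+\mu)/2$ to obtain $E_t$. This gives the upper bounds in (ii), with $w^\top v=1$.

From (4), $\|v\|\asymp1$ and $v=(0,b(\rho)\mathbf v_n(\rho),0)$. Hence $|Hv|=|b(\rho)f(\rho)|\asymp1$. Applying $w^\top$ to (6) with $K=0$ gives $w^\top\mathbf z(\lambda)=\lambda p(\lambda)w^\top e$, so $w^\top e=1/(\rho p(\rho))$. Finally, $w^\top=(w^\top G)H(\rho I-F_f)^{-1}$, and $F_f$ is block triangular with diagonal blocks $M_r,M_r,0$. Therefore $1=w^\top v\lesssim|w^\top G|$.

Part (iii) follows by inserting (ii) into the solution of (5). $\square$

Introduce coordinates $(s,\omega)\in\mathbb R\times\mathbb R^{2n}$ through the linear map

$$\mathbf z(\lambda)\mapsto\big(1,(\lambda-\rho)\mathbf v_{2n}(\lambda)\big).$$

This map and its inverse have norm $\lesssim1$, and $v\mapsto(1,0)$. We write quadratic forms as

$$z^\top\Xi z=\Xi_0s^2+2s\,\Xi_1^\top\omega+\omega^\top\Xi_2\omega.$$

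When $\varepsilon=0$, the companion form gives $S^{-1}z_k=(s_k,\dots,s_{k+2n})$ with $(af)(\mathsf q)s=u$. Hence, if $\eta$ solves $p(\mathsf q)\eta=u$ with $\eta_k=0$ for $k<2n-1$, then

$$\omega_k=(\eta_k,\dots,\eta_{k+2n-1}),\qquad s_k=\sum_{j<k}\rho^{k-1-j}\eta_j. \tag{8}$$

By Lemma 1(ii), a disturbance bounded by $\sigma$ changes $\omega_k$ by $\lesssim\sigma$ and $s_k$ by $\lesssim\sigma\rho^k$.

For symmetric matrices $\Xi$ and $\Theta$, define

$$\mathcal X[\Xi]=\sum_{t\geq0}\gamma^{2t}(F_K^\top)^t\,\Xi F_K^t,\qquad \pi[\Theta](\lambda)=e^\top\Theta\mathbf z(\lambda),$$

$$c(\Theta)=H+\gamma^2G_K^\top\Theta F_K,\qquad \beta(\Theta)=1+\gamma^2G_K^\top\Theta G_K.$$

The map $\mathcal X$ is a bijection with $\|\mathcal X[\Xi]\|\asymp\|\Xi\|$. The exact evaluation is $\Theta^\star=\mathcal X[\Omega]$, where $\Omega=H^\top H+W$. The coefficient of $\lambda^{2n}$ in $\pi[\Theta]$ is $\Theta_{uu}$, and the gain obtained from $\Theta$ has $\chi_{K^+}=\pi[\Theta]/\Theta_{uu}$.

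**Lemma 2.** *At $\Theta=\Theta^\star+\mathcal X[\Xi]$, the left side of (3) minus its right side is*

$$z_k^\top\Xi z_k-2\varepsilon_k\,c(\Theta)z_k-\beta(\Theta)\varepsilon_k^2. \tag{9}$$

*If $X=\mathcal X[\Xi]$, $\pi=\pi[X]$ and $\gamma^2\lambda\lambda'=1$, then*

$$\mathbf z(\lambda)^\top\Xi\,\mathbf z(\lambda')=\chi_K(\lambda)\pi(\lambda')+\pi(\lambda)\chi_K(\lambda')-X_{uu}\chi_K(\lambda)\chi_K(\lambda'). \tag{10}$$

*Proof.* For (9), substitute (2) and $J_Kz_{k+1}=F_Kz_k+G_K\varepsilon_k$ into (3). For (10), apply (6) to $\Xi=X-\gamma^2F_K^\top XF_K$. $\square$

Identity (10) is the classical link between policy iteration and Newton's method for spectral factorization [17], [18]. The next lemma is a form of the two-constants theorem [19].

**Lemma 3.** *Let $h$ be analytic near the disc $|\gamma|\le\bar\gamma\mu^{-1/3}$, with $|h|\lesssim1$ on that disc and $\max_{|\gamma|\le\bar\gamma}|h|\gtrsim1$. For each fixed $\delta>0$, we have $|h|\gtrsim1$ on $[0,\bar\gamma]$ outside a set of measure at most $\delta\bar\gamma$.*

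*Proof.* Rescale the larger disc to the unit disc, and put $\theta=\mu^{1/3}$. Let $M=\max|h|$, $0<m<M$, and $E=\{t\in[0,\theta]:|h(t)|\le m\}$. The function

$$\Phi(\lambda)=\int_E\log\left|\frac{1-\lambda t}{\lambda-t}\right|dt$$

is continuous, harmonic off $E$, zero on the unit circle, and at most $4$. For $|\lambda|\le\theta$ it is at least $c_\theta|E|$, where $c_\theta=\log\frac{1+\theta^2}{2\theta}>0$.

The function $\log(|h|/M)+\frac14\Phi\log(M/m)$ is subharmonic off $E$, and nonpositive on $E$ and on the circle. The maximum principle gives

$$\max_{|\lambda|\le\theta}|h|\le M(m/M)^{c_\theta|E|/4}.$$

Thus $|E|>\delta\theta$ forces $m\gtrsim1$. $\square$

## III. Limits of the Output-Feedback Bellman Regression

The lower bound rests on (9). Quadratic forms that vanish on the unstable direction stay bounded along the record. They form a space of dimension $N$, so one of them is invisible in the first $N-1$ equations. After that time, a disturbance of size about $\rho^{-k}$ can cancel it, because the disturbance multiplies the growing signal.

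### A. A Disturbance That Defeats Every Solver

We first show that any such form can be used to spoil the gain.

**Lemma 4.** *Let Assumptions 1–2 hold and fix $\delta\in(0,1)$. Let $\Delta$ be symmetric and independent of $\gamma$, with $\|\Delta\|=1$ and $\Delta v=0$. For every $\gamma\in(0,\bar\gamma]$ outside a set of measure at most $\delta\bar\gamma$, there is a real $\tau$ with $|\tau|\lesssim1$ such that $\tilde\Theta=\Theta^\star+\tau\mathcal X[\Delta]$ satisfies*

$$|c(\tilde\Theta)v|\gtrsim1,\qquad \tilde\Theta_{uu}\ne0,$$

*and $\pi[\tilde\Theta]$ has a zero of modulus greater than $1/\gamma$.*

*Proof. Step 1: the exceptional scales.* For a complex number $\vartheta$ of modulus one, put

$$h_1(\gamma)=c(\Theta^\star)v,\qquad h_2(\gamma)=\gamma^{4n}v^\top\Omega\,\mathbf z\big(1/(\gamma^2\rho)\big),\qquad h_3(\gamma)=\gamma^{4n}\mathbf z(\vartheta/\gamma)^\top\Delta\,\mathbf z(\bar\vartheta/\gamma).$$

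By Lemma 1, $h_1$ satisfies the hypotheses of Lemma 3, since $h_1(0)=Hv$. The other two functions are polynomials of degree at most $4n$ and norm $\lesssim1$. It suffices to bound their norms from below.

First, $h_2(1/\rho)\ge\rho^{-4n}(Hv)^2\gtrsim1$. Second, with $D=S^\top\Delta S$,

$$h_3(\gamma)=\sum_{i,j=0}^{2n}D_{ij}\,\vartheta^{i-j}\gamma^{4n-i-j}.$$

The pairs $(i-j,i+j)$ are distinct. By Parseval's identity, the mean of $\|h_3\|^2$ over $\vartheta$ is $\|D\|_F^2\gtrsim1$. Fix $\vartheta$ attaining at least this mean.

Apply Lemma 3 to each $h_i$ with $\delta/4$, and also discard $\gamma<\delta\bar\gamma/4$. At every remaining scale, $|h_i(\gamma)|\gtrsim1$ for $i=1,2,3$.

*Step 2: the gain moves.* Write $\Theta_\tau=\Theta^\star+\tau\mathcal X[\Delta]$ and $\pi_\tau=\pi[\Theta_\tau]=\pi_0+\tau\dot\pi$. Use (10) with $\Xi=\Omega+\tau\Delta$ and $\lambda=\rho$. Since $\Delta v=0$, this gives $\|\pi_\tau\|\gtrsim|h_2|\gtrsim1$ for all $\tau$. Using (10) with $\Xi=\Delta$ and $\lambda=\vartheta/\gamma$ gives $\|\dot\pi\|\gtrsim|h_3|\gtrsim1$. Because $|\tau|\|\dot\pi\|\le\|\pi_\tau\|+\|\pi_0\|$ and $\|\pi_0\|\lesssim1$, we obtain

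$$\|\pi_\tau\|\gtrsim1+|\tau|.$$

*Step 3: the choice of $\tau$.* The coefficient of $\lambda^{2n}$ in $\pi_\tau$ is $l(\tau)=l_0+\tau l_1$, where $0<l_0\lesssim1$ and $|l_1|\lesssim1$. If $l(\tau)\neq0$ and all zeros have modulus at most $1/\gamma$, then $\|\pi_\tau\|\le|l(\tau)|(1+1/\gamma)^{2n}$. Hence there is $d\gtrsim1$ such that

$$0<|l(\tau)|<d(1+|\tau|)$$

implies a zero of modulus greater than $1/\gamma$.

If $|l_1|\le d/2$, the upper inequality holds on $I=(2l_0/d,\ 2l_0/d+1)$. Otherwise it holds on the open interval $I$ with center $-l_0/l_1$ and radius $d/|l_1|$. In both cases $|I|\gtrsim1$ and $\sup_I|\tau|\lesssim1$.

The function $\tau\mapsto c(\Theta_\tau)v$ is affine and equals $h_1(\gamma)$ at zero. Its supremum in modulus on $I$ is therefore $\gtrsim1$. Choose $\tau\in I$ at which the modulus exceeds half this supremum, avoiding the at most one zero of $l$. $\square$

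**Theorem 1.** *Let Assumptions 1–2 hold and fix $\delta\in(0,1)$. There is a constant $\Gamma$ with the following property. Take any input with $|u_k|\le1$ and any $k_0\ge1$. Put $k_1=k_0+N-1$, and suppose*

$$\sigma:=\Gamma^n\min\big\{|U|^{-1}\rho^{-k_1},\ \rho^{-k_1/2}\big\}\le1. \tag{11}$$

*For every $\gamma\in(0,\bar\gamma]$ outside a set of measure at most $\delta\bar\gamma$, there are a disturbance with $\sup_k|\varepsilon_k|\le\sigma$ and a symmetric matrix $\tilde\Theta$ such that:*

*(i) $\tilde\Theta$ satisfies (3) exactly for every $k\ge k_0$;*

*(ii) its gain produces a closed-loop pole of modulus greater than $1/\gamma$.*

*Consequently, the step fails for every solver and every record length.*

*Proof. Step 1: the early record.* Let $\sigma_*$ be the minimum in (11). If $|U|\ge\rho^{-k_1/2}$, set $\varepsilon_0=0$. Otherwise set $\varepsilon_0=\pm\rho^{-k_1/2}$, with the sign chosen so that the two terms of $\alpha:=\alpha_1$ in (7) do not cancel. In both cases,

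$$|\varepsilon_0|\le\sigma_*,\qquad Y:=|\alpha|\rho^{k_1}\gtrsim1/\sigma_*.$$

Set $\varepsilon_k=0$ for $1\le k<k_1$.

The symmetric matrices that annihilate $v$ form a space of dimension $N$. One of them, with $\|\Delta\|=1$, therefore satisfies the $N-1$ conditions

$$z_k^\top\Delta z_k=0,\qquad k_0\le k<k_1.$$

It does not depend on $\gamma$. Take the exceptional set, $\tau$ and $\tilde\Theta$ from Lemma 4. Then (ii) holds, and (9) gives (i) for $k<k_1$.

*Step 2: the remaining record.* Write $c=c(\tilde\Theta)$ and $\beta=\beta(\tilde\Theta)$. For $k\ge k_1$, put $m_k=cz_k$ and $t_k=\tau z_k^\top\Delta z_k$. Both depend only on earlier disturbances. By (9), equation (3) holds at time $k$ if $\beta\varepsilon_k^2+2m_k\varepsilon_k=t_k$. Define recursively

$$\varepsilon_k=\frac{t_k}{m_k+\operatorname{sgn}(m_k)\sqrt{m_k^2+\beta t_k}}. \tag{12}$$

We verify that this root is real and small.

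Since $\Delta v=0$, we have $t_k=\tau\zeta_k^\top\Delta\zeta_k$. By Lemmas 1 and 4, there is a number $1\le V\lesssim1$ that bounds

$$|t_k|,\quad |c\zeta_k|,\quad |\beta|,\quad \|w\|,\quad 1/|cv|$$

as long as the earlier disturbances are bounded by one. For sufficiently large $\Gamma$, condition (11) ensures $Y\ge4V^2$ and $Y^2\ge8V^3/(\rho-1)$.

We claim that

$$|\varepsilon_k|\le\frac{4V^2}{|\alpha|\rho^k},\qquad k\ge k_1. \tag{13}$$

Suppose this holds at the times from $k_1$ to $k-1$. All earlier disturbances are then bounded by one, and (7) gives

$$|\alpha_k-\alpha|\le\frac{4V^3}{(\rho-1)Y^2}|\alpha|\le\frac{|\alpha|}2.$$

It follows that

$$|m_k|\ge\frac{|\alpha|\rho^k}{2V}-V\ge\frac{|\alpha|\rho^k}{4V}\ge V.$$

Thus $m_k^2+\beta t_k\ge0$, and $|\varepsilon_k|\le|t_k|/|m_k|$ proves (13). Finally, $4V^2/Y\lesssim\sigma_*$, so enlarging $\Gamma$ gives $\sup_k|\varepsilon_k|\le\sigma$.

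Every selection of equations has $\tilde\Theta$ as a solution. Either it has several solutions, or the solver returns $\tilde\Theta$. $\square$

**Remark 1.** Since $k_1\ge N$, the level (11) is at most $\rho^{-n^2+O(n)}$ for every input. It is at most $\rho^{-2n^2+O(n)}$ when $|U|\gtrsim1$. Increasing the waiting time $k_0$ makes it smaller still.

**Remark 2.** Theorem 1 concerns one step whose gain, weight and scale are fixed independently of the disturbance, such as the first step from a given admissible initialization. It makes no claim about steps taken after the stability invariant is lost. The disturbance depends on the plant. The exceptional set depends on the input, so an experiment tailored to a single scale is not excluded. Estimators that use information beyond (3), such as the matrix equations of [14], [15], are not covered.

### B. Experiments That Attain the Bound

**Theorem 2.** *Let Assumption 1 hold and let $1\le g\le\sqrt\rho$. There are a constant $\Gamma$, a horizon $T=N+O(n)$, and an input depending on $p$ and $g$, with $|u_k|\le1$ and $|U|\asymp g^{-N}$, for which the following holds. Suppose*

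$$\sup_k|\varepsilon_k|\le\sigma\le\Gamma^{-n}(g/\rho)^N.$$

*For any $K,\gamma,W$ satisfying Assumption 2, multiply equation $k$ of (3) by $g^{-2k}$, for $1\le k\le T$. The least-squares solution is unique, satisfies*

$$\|\hat\Theta-\Theta^\star\|\lesssim(\rho/g)^N\sigma,$$

*and gives a successful step.*

*Proof. Step 1: the experiment.* Place a pulse at time $2n$, followed by pulses at the successive gaps

$$2n;\quad 1,\ 2n-1,\ 2,\ 2n-2,\ \dots,\ n.$$

These gaps sum to $N$, so the last pulse is at $T_1=2n+N$. Add a pulse at $T_2=T_1+\Lambda n$ and put $T=T_2+\Lambda n$. The integer $\Lambda\ge2$ is fixed in Step 2; until then, the implied constants do not depend on it.

Set $\eta_k=4^{-n}g^{k-T}$ at the pulse times and $\eta_k=0$ elsewhere. Let $u=p(\mathsf q)\eta$. Then $|u_k|\le1$, and $U=p(\rho)\sum_k\eta_k\rho^{-k}\asymp g^{-T}$.

Any two consecutive gaps sum to at least $2n$, so a window of length $2n$ contains at most two pulses. Every gap from $1$ to $2n-1$ occurs. Hence the windows starting at $1\le k\le T_1$ show every pattern with one or two pulses. Those starting at $T_2-2n<k\le T_2$ show every pattern with one pulse.

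*Step 2: the data determine every quadratic form.* Put $\varrho=\rho/g\ge g$ and $\varsigma=\sigma\varrho^T$. A bar denotes multiplication of a signal at time $k$ by $g^{T-k}$.

Without disturbance, (8) shows that $\bar\omega_k$ is the pulse pattern multiplied by $4^{-n}\operatorname{diag}(1,g,\dots,g^{2n-1})$. It also gives $|\bar s_k|\lesssim\varrho^k$, with $\bar s_k\asymp\varrho^k$ for $k>2n$. The disturbance changes $\bar\omega_k$ by $\lesssim\varsigma$ and $\bar s_k$ by $\lesssim\varsigma\varrho^k$. We take $\varsigma$ below a sufficiently small constant to the power $n$, so that these changes can be absorbed.

For symmetric $\Xi$, let $m=\max_{1\le k\le T}|\bar z_k^\top\Xi\bar z_k|$, and put

$$\xi_0=|\Xi_0|\varrho^{2T_2},\qquad \xi_1=\|\Xi_1\|\varrho^{T_2},\qquad \xi_2=\|\Xi_2\|,\qquad \xi=\xi_0+\xi_1+\xi_2.$$

The one- and two-pulse patterns recover the entries of $\Xi_2$, and the one-pulse patterns recover those of $\Xi_1$. The times $k\le T_1$, the times $T_2-2n<k\le T_2$, and the time $T$ therefore give, respectively,

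$$\xi_2\lesssim m+\varrho^{-\Lambda n}\xi,\qquad \xi_1\lesssim m+\xi_0+\xi_2,\qquad \xi_0\lesssim m+\varrho^{-\Lambda n}\xi.$$

Thus $\xi\lesssim m+\varrho^{-\Lambda n}\xi$. Since $\varrho\ge\sqrt\rho$, a sufficiently large constant $\Lambda$ absorbs the last term. We obtain

$$\|\Xi\|\lesssim\max_{1\le k\le T}|\bar z_k^\top\Xi\bar z_k|. \tag{14}$$

Now $T=N+O(n)$ and $\varsigma\asymp(\rho/g)^N\sigma$. A sufficiently large $\Gamma$ makes $\varsigma$ as small as required.

*Step 3: the estimate.* We have $|\bar\varepsilon_k|\le\varsigma$ and $|\bar\varepsilon_k|\|\bar z_k\|\lesssim\sigma g^{T-k}\varrho^k\le\varsigma$. By (9), the normalized residual at $\Theta=\Theta^\star+\mathcal X[\Xi]$ differs from $\bar z_k^\top\Xi\bar z_k$ by $\lesssim\varsigma(1+\|\Xi\|)$.

At a least-squares minimizer, the residual norm is no larger than at $\Theta^\star$, where it is $\lesssim\varsigma$. Hence (14) gives $\|\Xi\|\lesssim\varsigma(1+\|\Xi\|)$, and so $\|\Xi\|\lesssim\varsigma$. The affine set of minimizers is bounded, so it is a single point.

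*Step 4: the gain.* On $|\lambda|=1/\gamma$, identity (10) with $\Xi=\Omega\succeq0$ and $\lambda'=\bar\lambda$ gives

$$\operatorname{Re}\big(\pi[\Theta^\star]/\chi_K\big)\ge\Theta^\star_{uu}/2\ge R/2.$$

On this circle, $|\chi_K|\ge((1-\mu)/\gamma)^{2n}$. Replacing $\Theta^\star$ by $\hat\Theta$ therefore changes the ratio by $\lesssim\varsigma$, and its real part stays positive. By the argument principle, $\pi[\hat\Theta]$ has $2n$ zeros inside the circle. $\square$

**Remark 3.** Taking $g=\sqrt\rho$ answers Problem 1: the optimal tolerance is $\rho^{-n^2+O(n)}$. Among inputs with $|U|\gtrsim1$, it is $\rho^{-2n^2+O(n)}$, attained at $g=1$ by the unweighted least squares of [1]. Intermediate values of $g$ match (11) throughout $\rho^{-N/2}\lesssim|U|\lesssim1$.

### C. Waiting for the Reconstruction Error

We now remove all noise, so that $\varepsilon_k=C(A-LC)^kx_0$. In this subsection the plant is fixed and $k_0\to\infty$.

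**Theorem 3.** *Let Assumptions 1–2 hold with $K=0$ and $\bar Q_c=0$. Suppose $f$ has a simple real zero $\nu\ne0$ of larger modulus than its other zeros. Fix $\ell\ge(n+1)(2n+1)$ and a period of at least $\ell+2n$. For almost every pair consisting of an input with that period and an initial state, the least-squares solution of (3) on $k_0\le k<k_0+\ell$ is unique for large $k_0$, and*

$$c_1|\rho\nu|^{k_0}\le\|e^\top(\hat\Theta-\Theta^\star)\|\le\|\hat\Theta-\Theta^\star\|\le c_2|\rho\nu|^{k_0},$$

*where $c_1,c_2>0$ do not depend on $k_0$. If $|\rho\nu|>1$, the returned gain, whenever defined, has a closed-loop pole that tends to $\rho$.*

*Proof. Step 1: the leading residual.* For almost every pair, observability and (7) give $\varepsilon_k\sim\varepsilon_*\nu^k$ and $s_k\sim\alpha\rho^k$ with $\varepsilon_*\alpha\neq0$. Also $\omega_k-\omega_k^*\to0$, where $\omega^*$ is formed as in (8) from the periodic solution $\eta^*$ of $p(\mathsf q)\eta^*=u$.

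Put $\lambda_*=1/(\gamma^2\rho)>\rho$. Since $Wv=0$, the series for $\Theta^\star$ and the matrix determinant lemma give

$$c(\Theta^\star)v=Hv\big(1+H(\lambda_*I-F)^{-1}G\big)=Hv\,\frac{f(\lambda_*)}{a(\lambda_*)}\ne0.$$

Write $\Theta=\Theta^\star+\mathcal X[\Xi]$ and use the unknown

$$\mathbf x=\big(\alpha^2\rho^{2k_0}\Xi_0,\ 2\alpha\rho^{k_0}\Xi_1,\ \Xi_2\big).$$

We have $\mathcal X[\Xi]v=(I-\gamma^2\rho F^\top)^{-1}\Xi v=O(\rho^{-k_0}\|\mathbf x\|)$. Hence $(c(\Theta)-c(\Theta^\star))z_k=O(\|\mathbf x\|)$ on the window.

Restrict $k_0$ to one of the finitely many residue classes modulo the period. By (9), the residual vector is

$$(\mathcal M+o(1))\mathbf x-c_0(\rho\nu)^{k_0}(\mathbf m+o(1)),\qquad c_0=2\varepsilon_*\alpha\,c(\Theta^\star)v\ne0,$$

where, for $0\le j<\ell$,

$$\mathbf m_j=(\rho\nu)^j,\qquad (\mathcal M\mathbf x)_j=\rho^{2j}\mathbf x_0+\rho^j\mathbf x_1^\top\omega^*_{k_0+j}+\omega_{k_0+j}^{*\top}\mathbf x_2\,\omega^*_{k_0+j}.$$

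Suppose $\mathcal M$ is injective. Let $\Delta^*$ be the quadratic form in $\omega$ given by the last block of $\mathcal M^\dagger\mathbf m$. Then

$$\hat\Theta-\Theta^\star=c_0(\rho\nu)^{k_0}\big(\mathcal X[\Delta^*]+o(1)\big). \tag{15}$$

*Step 2: genericity.* We show that, for almost every input, $\mathcal M$ is injective and $\pi[\mathcal X[\Delta^*]]\ne0$. These are nonvanishing conditions on rational functions of $\ell+2n-1$ consecutive values of $\eta^*$. The map $u\mapsto\eta^*$ is a linear bijection of periodic sequences, so those values are free. One example suffices.

Choose distinct real $\lambda_1,\dots,\lambda_{2n}$ with $\lambda_1\lambda_2=\rho\nu$ and $\lambda_1+\lambda_2\neq0$. With $\lambda_0=\rho$, require the products $\lambda_i\lambda_{i'}$, $0\le i\le i'\le2n$, to be distinct. A generic choice subject to $\lambda_1\lambda_2=\rho\nu$ works because $\nu\ne\rho$.

Take $\eta^*_{k_0+j}=\sum_{i\ge1}\lambda_i^j$ for $0\le j\le\ell+2n-2$. The range of $\mathcal M$ is spanned by the sequences $(\lambda_i\lambda_{i'})^j$, so $\mathcal M$ is injective by the Vandermonde determinant.

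The sequence $\mathbf m$ is the product of the two linear functionals of $\omega^*$ that extract $\lambda_1^j$ and $\lambda_2^j$. Consequently, $\mathbf z(\lambda)^\top\Delta^*\mathbf z(\lambda')$ is a nonzero multiple of

$$\big[2\lambda\lambda'-(\lambda_1+\lambda_2)(\lambda+\lambda')+2\lambda_1\lambda_2\big]\prod_{i\ne1,2}(\lambda-\lambda_i)(\lambda'-\lambda_i).$$

This does not vanish identically on $\gamma^2\lambda\lambda'=1$. By (10), $\pi[\mathcal X[\Delta^*]]\neq0$.

*Step 3: conclusion.* The error bounds now follow from (15). Since $\Delta^*v=0$ and $Fv=\rho v$, the nonzero polynomial $\pi[\mathcal X[\Delta^*]]$ vanishes at $\rho$. If $|\rho\nu|>1$, it is the limit of $\pi[\hat\Theta]/(c_0(\rho\nu)^{k_0})$. Hurwitz's theorem gives the last assertion. $\square$

**Remark 4.** The proof of [1, Lemma 4] offers two ways to make $\hat Y_1$ and $\hat Y_2$ accurate: a large $k_0$ or a fast filter. Theorem 3 shows that a large $k_0$ alone is insufficient when $|\rho\nu|\geq1$. The simulation in [1] has $|\rho\nu|\approx0.31$, on the convergent side of the threshold.

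### D. Comparison with Linear Regression

The following standard perturbation estimate shows that the data contain much more usable information than (3) extracts.

**Lemma 5.** *Suppose $u_0=1$, $u_1=\dots=u_{2n-1}=0$, and*

$$\sup_k|\varepsilon_k|\le\sigma<\big(12n^{3/2}\|f\|_1\|af\|_1\|S^{-1}\|^2\big)^{-1}.$$

*Then a stabilizing gain can be computed from the samples $k\le2n$.*

*Proof.* Extend all signals by zero to negative times. Identify $\theta\in\mathbb R^{2n}$ with two polynomials $\theta_u,\theta_y$ of degree less than $n$. Equations (1)–(2) give

$$(af)(\mathsf q)\,\theta^\top r=(\theta_ua+\theta_yb)(\mathsf q)u+(\theta_yf)(\mathsf q)\varepsilon.$$

At times $0,-1,\dots,1-2n$, the first term on the right lists the coefficients of $\theta_ua+\theta_yb$. Therefore

$$\|\theta\|\le\sqrt{2n}\,\|S^{-1}\|\Big(\|af\|_1\max_{1\le k\le2n}|\theta^\top r_k|+\sqrt n\,\|f\|_1\sigma\|\theta\|\Big).$$

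The coefficient of $\|\theta\|$ on the right is below $1/2$. Hence $r_1,\dots,r_{2n}$ are independent, and the exact linear fit of $y_k$ to $r_k$ at these times satisfies

$$\|\hat H-H\|\le3\sqrt n\,\|af\|_1\|S^{-1}\|\sigma.$$

Form $\hat S$ from the fitted coefficients. Then

$$\|\hat S-S\|\le\sqrt{2n}\,\|f\|_1\|\hat H-H\|<\frac1{2\sqrt{2n}\,\|S^{-1}\|}.$$

Set $(K,1)=e^\top\hat S^{-1}$, which has norm at most $2\|S^{-1}\|$. The coefficients of $\chi_K-\lambda^{2n}$ are $(K,1)(S-\hat S)$, so $\|\chi_K-\lambda^{2n}\|_1<1$. By Rouché's theorem, $\chi_K$ is Schur. $\square$

## IV. Analytical Example

Consider a first-order unstable plant with an input echo,

$$y_k=\rho y_{k-1}+u_{k-1}+u_{k-n}+\varepsilon_k,$$

and the delay filter $f=\lambda^n$. Here $a=\lambda^{n-1}(\lambda-\rho)$ and $b=\lambda^{n-1}+1$.

This family is uniformly well-conditioned. Given $h$ of degree less than $2n$, write $h=h_0+\lambda^{n-1}h_1$ with $\deg h_0<n-1$, and put $t=(h_1-h_0)(\rho)/b(\rho)$. Then

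$$h=\frac{h_1-h_0-tb}{\lambda-\rho}\,a+(h_0+t\lambda^{n-1})\,b.$$

Both multipliers have degree less than $n$. Their norms are at most a constant times $\|h\|$, because $b(\rho)\ge\rho^{n-1}$ and $|\lambda-\rho|\ge\rho-1$ on the unit circle. Thus $\|S\|$ and $\|S^{-1}\|$ are bounded in terms of $\rho$ alone.

Take $K=0$, $\bar Q_c=0$, $R=1$ and $\bar\gamma=\mu/\rho$. Use any input bounded by one that begins as in Lemma 5, so that $|U|\ge1/2$ for large $n$. On this experiment, linear regression stabilizes the plant under every disturbance up to a constant times $n^{-3/2}$. At most scales, every solver of (3) fails under some disturbance of size $\rho^{-2n^2+O(n)}$.

The amplification is already large at small orders. Let $\rho=2$, $n=6$, $\gamma=1/4$ and $k_0=1$, so that $k_1=78$. Run (12) with $\tau=1$ and $z^\top\Delta z=\omega^\top Z\omega$, normalized by $\|Z\|=1$.

As long as earlier disturbances are bounded by one, $\omega_k$ lists seven inputs and five sums of an input and a disturbance. Hence $|t_k|\le\|\omega_k\|^2\le30$. The plant recursion gives $Hz_k\ge0.49\cdot2^k$ for $k\geq78$. Summing the series for $c(\tilde\Theta)$ and $\beta(\tilde\Theta)$ gives

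$$m_k\ge\tfrac43(Hz_k-2)-1\ge2^{k-1},\qquad|\beta|\le2.$$

By induction, $|\varepsilon_k|\le60\cdot2^{-k}<2\times10^{-22}$. Under this disturbance, all the equations (3) hold exactly at the Q-function of a stage cost that is wrong by the unit-size term $\omega^\top Z\omega$.

## V. Conclusion

Under Assumptions 1–2, with bounded open-loop inputs, the optimal worst-case disturbance tolerance of an output-feedback SPI step is $\rho^{-n^2+O(n)}$. Among inputs with $|U|\gtrsim1$ it is $\rho^{-2n^2+O(n)}$, which ordinary least squares attains with a suitable input. No solver of the scalar Bellman equations improves these exponents across the admissible scales, although linear regression can have polynomial tolerance on the same plants. The sharp exponents for several unstable poles, for several inputs, and for experiments designed for a single scale remain open.
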